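# Generic Inconsistency of Nested Poisson–Dirichlet Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the VariScan model of Guha and Baladandayuthapani clusters covariates correctly once there are enough of them, when the true number of clusters may be infinite. For a topologically generic set of true models, all satisfying the hypotheses of their consistency theorem, the answer is no. With $n$ subjects, there are arbitrarily large numbers $p$ of covariates at which two members of one true cluster co-cluster with expected posterior probability at most $1/3+O(\log n/n)$. The theorem is therefore false as stated. In contrast, for every non-degenerate, compactly supported latent distribution, the whole partition is recovered when $p=o(n^2/\log^2 n)$. Both results allow unknown error variances and an unknown discount. They take the mass parameters to be fixed and the model's two error variances to be separated.

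## 1. Introduction

Bayesian nonparametric methods often cluster the $p$ columns of a data matrix with $n$ rows. The VariScan model of Guha and Baladandayuthapani (2016), hereafter GB, does so in two layers. *(i) Allocation:* a Poisson–Dirichlet process (PDP) assigns the columns to clusters. *(ii) Sharing:* the entries of all the cluster centers are drawn from a single discrete distribution $G$, which has a Dirichlet process prior. The second layer is meant to reduce dimension. We show that it can also change the answer given by the first.

### 1.1. Motivating question

Theorem 4.1 of GB asserts that there are thresholds $p_n$ such that any fixed set of covariates is clustered correctly as $n\to\infty$ with $p>p_n$. The true mixture may have infinitely many components. The entries of its centers are independent draws from a distribution $G_0$, which need only be non-atomic and compactly supported.

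Non-atomicity prevents exact ties among these entries. With infinitely many clusters, however, near ties can occur at every scale, and the posterior of $G$ must decide which of them to resolve. Can near ties among the entries of *other* clusters make the posterior break up a large, well separated cluster? If so, does any growth condition on $p$ prevent this?

### 1.2. How shared atoms split a cluster

The following informal example describes the mechanism. Let $\delta=p^{-1/3}$. The data can detect a shift of order $\delta$ in the mean of a cluster, since $\delta\gg p^{-1/2}$. They cannot detect an added variance of order $\delta^2$, since $\delta^2\ll p^{-1/2}$.

1. **Anchoring.** Suppose that many true entries lie at $a-\delta$ and many at $a+\delta$. The posterior then places atoms of $G$ at both points.

2. **Interpolation.** Suppose that another cluster has an entry between these points. The model can create a third atom, which carries an extra prior factor of order $\delta$. It can instead divide the cluster between the two existing atoms, in proportions that match the mean. Division is the cheaper option.

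The required proportions differ from subject to subject. The fragments of the cluster must therefore have subset sums that nearly fill $[0,1]$. The most concentrated way to achieve this uses the weights $1/2,1/4,1/8,\ldots$, whose squares add to $1/3$.

### 1.3. Existing Bayesian results and limitations

Miller and Harrison (2014) proved that PDP mixtures are inconsistent for the number of components, and Ascolani et al. (2023) gave settings in which a prior on the mass parameter restores consistency. That failure can involve a vanishing fraction of the data. Indeed, for Dirichlet process location mixtures with a continuous base density and a fixed finite truth, Ascolani (2026) showed that each true component is matched by exactly one posterior component. The failure found here breaks clusters into pieces of macroscopic size, although the Gaussian kernel is correctly specified.

Chandra et al. (2023) obtained degenerate partitions when the dimension grows and the number of clustered objects stays fixed. Our negative result concerns the opposite order of limits. Petrone and Raftery (1997) showed that the discreteness of the Dirichlet process can distort inference on a partition for partially exchangeable data. Jha (2018) stated an analogue of the GB theorem for mixed data with a normal $G_0$, a case our counterexamples do not cover.

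The use of Baire category to exhibit Bayesian inconsistency is due to Freedman (1965). Our comparison of prior masses follows the strategy of Ghosal et al. (2000) and Rousseau and Mengersen (2011). Polynomial interpolation and Gauss quadrature are established tools for Gaussian mixtures; see Wu and Yang (2020).

Section 2 specifies the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. VariScan Model

Only the covariate part of VariScan is needed. We write it in stick-breaking form, with $\Pi$ denoting the prior.

**Allocation variables.** The discount $d$ has the prior $\frac12\delta_0+\frac12U(0,1)$. Given $d$, let
$$
w_k=V_k\prod_{l<k}(1-V_l),\qquad V_k\overset{indep}\sim\mathrm{beta}(1-d,\alpha_1+kd).
$$
The allocations $c_1,\ldots,c_p$ are independent draws from $(w_k)$.

**Latent vectors.** Let $G=\sum_l\gamma_l\delta_{g_l}$ be a Dirichlet process with mass $\alpha_2$. Its locations $g_l$ are i.i.d. $N(\mu_2,\tau_2^2)$ and independent of its stick-breaking weights $\gamma_l$. Labels $\lambda_{ik}$ are drawn independently from $(\gamma_l)$. Component $k$ has the latent vector $\boldsymbol v_k$ with entries $v_{ik}=g_{\lambda_{ik}}$, $i\le n$.

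**Errors.** Let $\xi$ have a beta prior. Independently, $s_{ik}$ equals $\tau$ with probability $\xi$ and $\tau_1$ otherwise. The covariates are
$$
x_{ij}\mid c_j=k\ \overset{indep}\sim\ N(v_{ik},s_{ik}^2).
$$

The constants $\alpha_1,\alpha_2,\tau_2>0$ and $\mu_2$ are fixed. GB take $\tau\ge\tau_*>0$ and $\tau_1$ much larger than $\tau$. We formalize the latter by requiring $\tau_1-\tau$ to be bounded below by a positive constant. For the true standard deviation $\tau_0$, we assume
$$
\liminf_{r\downarrow0}\ r^{-1}\,\Pi(\tau_0\le\tau\le\tau_0+r)>0 .
$$
Inverse gamma priors truncated to these constraints satisfy this for every $\tau_0\ge\tau_*$. So does a known $\tau=\tau_0$.

## 3. Clustering consistency and its failure

**The true model.** Fix $\tau_0\ge\tau_*$. A true model consists of a distribution $G_0$ and a probability vector $\pi=(\pi_t)_{t\ge1}$. It generates the $n\times p$ matrix $\boldsymbol X$ as follows.

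(a) The entries $v^0_{it}$ of the true centers are i.i.d. from $G_0$.

(b) Independently, the true allocations $c^0_j$ are i.i.d. from $\pi$.

(c) Given these, the $x_{ij}$ are independent $N(v^0_{ic_j^0},\tau_0^2)$.

When $G_0$ is non-atomic and compactly supported, all the hypotheses of Theorem 4.1 of GB hold.

Let $\mathcal T$ be the space of pairs $(G_0,\pi)$ with $G_0$ supported in $[0,1]$. Give it the weak topology in $G_0$ and the $\ell^1$ topology in $\pi$, so that it is completely metrizable. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense.

With $E_0$ denoting expectation under (a)–(c), define
$$
\Gamma_L(n,p)=E_0\bigl[\,\Pi(c_1=\cdots=c_L\mid\boldsymbol X)\ \big|\ c_1^0=\cdots=c_L^0\,\bigr].
$$
Consistent clustering would force this quantity to tend to 1.

**Theorem 3.1.** *Consider the prior of Section 2, and let $b=\lceil8\alpha_1\rceil+9$. There is a residual set $\mathcal G\subset\mathcal T$ such that every $(G_0,\pi)\in\mathcal G$ has $G_0$ non-atomic, has all $\pi_t>0$, and satisfies*
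$$
\liminf_{p\to\infty}\Gamma_L(n,p)\le\frac1{2^L-1}+\frac{3b\log n}{n}\qquad\text{for all }n\ge11,\ L\ge2 .
$$

See Appendix A for a proof. Following GB, write $\varkappa_{\mathcal L}(\boldsymbol c)=1$ when $\boldsymbol c$ and $\boldsymbol c^0$ induce the same partition of a set $\mathcal L$ of covariates.

**Corollary 3.2.** *Let $(G_0,\pi)\in\mathcal G$ and $|\mathcal L|=L\ge2$. For every sequence $p_n$ there are integers $p(n)>p_n$ along which*
$$
\limsup_{n\to\infty}E_0\,\Pi\bigl[\varkappa_{\mathcal L}(\boldsymbol c)=1\mid\boldsymbol X\bigr]\le1-\frac{2^L-2}{2^L-1}\sum_t\pi_t^L<1 .
$$

To see this, choose $p(n)>p_n$ with $\Gamma_L(n,p(n))\le(2^L-1)^{-1}+o(1)$. The members of $\mathcal L$ share a true cluster with probability $\sum_t\pi_t^L$, which gives the bound.

The corollary contradicts Theorem 4.1 of GB. Allowing $p_n$ to depend on the realized centers does not help, because a deterministic sequence dominates it with probability tending to one.

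Thus no lower bound on $p$ guarantees consistency for all the true models that GB allow. An upper bound does, and it gives the entire partition.

**Theorem 3.3.** *Consider the prior of Section 2. Let $G_0$ be compactly supported and not a point mass, and let $p=o(n^2/\log^2n)$. Conditionally on $\boldsymbol c^0$, and uniformly over all $\boldsymbol c^0$, the posterior probability that $\boldsymbol c$ and $\boldsymbol c^0$ induce the same partition of $\{1,\ldots,p\}$ tends to 1 in probability as $n\to\infty$.*

See Appendix B for a proof.

## 4. Conclusions

For a generic true model and many subjects, VariScan finds the exact partition at moderate $p$ and fragments the true clusters at arbitrarily large $p$. The fragmentation comes from the sharing of atoms between clusters.

Genericity here is topological. We do not prove failure when $G_0$ has a density or when $\pi$ is drawn from a PDP, and we do not locate the values of $p$ at which failure occurs. The bound in Theorem 3.1 is informative only when $n$ is large compared with $\alpha_1$.

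In our construction the fragments of a cluster have nearby latent vectors. This suggests merging nearby components before the allocations are interpreted.

## Appendix A. Proof of Theorem 3.1

We first show that splitting occurs for certain finite mixtures that vary with $p$. These approximate every point of $\mathcal T$, and Baire's theorem then produces fixed true models.

### A.1. Preliminaries

**Lemma A.1.** *Let $(\rho_k)$ be a probability vector. Suppose every open subinterval of $[0,1]$ of length greater than $g$ contains a subset sum of $(\rho_k)$. Then $\sum_k\rho_k^L\le(2^L-1)^{-1}+g$.*

*Proof.* We may assume that $g\le1$ and that $\rho_k$ is decreasing. Put $T_k=\sum_{l\ge k}\rho_l$. Every subset sum is either at least $\rho_k$ or at most $T_{k+1}$, so $\rho_k\le T_{k+1}+g$. By convexity,
$$
(T_k+g)^L-(T_{k+1}+g)^L\ge(2^L-1)\rho_k^L .
$$
Sum over $k$ and use $(1+g)^L\le1+(2^L-1)g$. ∎

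The next lemma separates Gaussian mixtures with different variances, even when their locations collide.

**Lemma A.2.** *For every $h\ge1$ there are positive integers $R_0,m,m'$ with the following property. Let $k\le3$ and $B\ge2$. For $j\le k$, let $E_j(y)=\sum_{l\le h}C_{jl}e^{\theta_{jl}y}$, and let the $\beta_j$ be distinct. All parameters may be complex, with $|\theta_{jl}|,|\beta_j|\le B$. If the derivatives at $0$ of orders $0,\ldots,R_0$ of $\sum_je^{\beta_jy^2/2}E_j(y)$ have modulus at most $\zeta$, then*
$$
\max_j|E_j(0)|\le\zeta B^{m'}\prod_{j<j'}|\beta_j-\beta_{j'}|^{-m}.
$$

*Proof.* Parametrize the solutions of $\prod_l(\partial_y-\theta_{jl})E_j=0$ by their derivatives of order less than $h$ at $0$. All derivatives at $0$ of $\sum_je^{\beta_jy^2/2}E_j$ are linear in these $kh$ numbers. The resulting infinite matrix has entries polynomial in $(\theta,\beta)$.

The functions $y^ae^{\theta y+\beta y^2/2}$ are linearly independent for distinct triples $(a,\theta,\beta)$ with $a$ a nonnegative integer. Hence the matrix has full column rank whenever the $\beta_j$ are distinct. By the Nullstellensatz, some power $\prod_{j<j'}(\beta_j-\beta_{j'})^m$ is a polynomial combination of finitely many maximal minors. Let $R_0$ bound the rows that they use.

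By Cramer's rule, each such minor times $E_j(0)$ is a linear combination of the derivatives of order at most $R_0$, with polynomial coefficients. The bound follows. ∎

We also use van der Corput's estimate (Stein and Wainger, 2001, Proposition 2.1). Let $Q$ be a real polynomial of degree at most $r$, and let $\|Q\|$ be the norm of its non-constant coefficients. Then
$$
\Bigl|\int_0^1e^{\mathrm iQ}\psi\Bigr|\le C_r\|Q\|^{-1/r}\sup(|\psi|+|\psi'|).
$$
Translating by $x$ changes $\|Q\|$ by a factor at most polynomial in $|x|$. Summing over unit intervals therefore gives
$$
|Ee^{\mathrm iQ(g)}|\le C\|Q\|^{-1/r},\qquad g\sim N(\mu_2,\tau_2^2).\tag{1}
$$

### A.2. The finite configurations

Fix $n\ge11$ and $L\ge2$. Let $K$ be large, and put
$$
J=K^5,\qquad A=K+\alpha_1+1,\qquad\varepsilon=\frac1{100K},\qquad\delta=p^{-1/3}.
$$
Fix any set of $K$ *sites* in $(0,1)$. The $2K$ points $a\pm\delta$, with $a$ a site, are the *anchors*. Fix also a closed ball $U$ in the relative interior of the simplex on $\{1,\ldots,J\}$.

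Draw $\pi$ uniformly from $U$, and let
$$
v^0_{it}=a_{it}+\delta u_{it}.
$$
Here $a_{it}$ is a uniformly chosen site. The variable $u_{it}$ equals $1$ or $-1$ with probability $1/4$ each. Otherwise it is uniform on $(-1,1)$ and is called *free*. All these variables are independent. Write $G_{0,p}$ for the law of $v^0_{it}$, and put $y_{it}=(1+u_{it})/2$.

The *pattern* records the vectors $\boldsymbol a_t=(a_{it})_{i\le n}$ for $t\le J$, and whether each $u_{it}$ is $1$, $-1$ or free. With $S$ the cyclic shift of coordinates, call the pattern *good* if the following hold.

**(P1)** The $2J$ vectors $\boldsymbol a_t,S\boldsymbol a_t$ are distinct.

**(P2)** For every site $a$ and each sign, at least $K^3$ indices $t$ have $(a_{1t},u_{1t})=(a,\pm1)$.

Property (P1) fails with probability at most $2J^2K^{-n}+JK^{1-n}\le3/K$. Each count in (P2) is binomial with mean $K^4/4$. By Chebyshev's inequality, the pattern is good with probability $1-O(1/K)$.

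Until Section A.6 we condition on a good pattern and let $p\to\infty$. If there are $N$ free entries, the remaining true parameter $\omega$, consisting of $\pi$ and the free $u_{it}$, is uniform on $U\times(-1,1)^N$.

Let $P_\omega$ be the true mixing measure and $f_\omega$ the density of a column. Let $\Theta$ collect the model parameters other than the allocations. Write $f_\Theta$ for the corresponding column density and $P=\sum_kw_k\delta_{\boldsymbol v_k}$. Choose congruent cubes $B_t$ centered at $\boldsymbol a_t$, of side less than 1, so that the $2J$ cubes $B_t,SB_t$ are disjoint.

Constants may depend on everything fixed so far, but not on $p$, $\omega$ or $\Theta$. The notation $\tilde O$ also hides powers of $\log p$. An event for $\Theta$ is *negligible* if it does not depend on $\omega$ and has prior probability $O(p^{-A})$.

### A.3. From the prior to the posterior

Let $R$ be a fixed integer exceeding all polynomial degrees and derivative orders used below. None of these depends on $R$. Let $\Psi$ consist of $\mathbf 1\{|x|_\infty>\log p\}$ and the functions
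$$
q(x/\log^3p)\,\mathbf 1\{|x|_\infty\le\log^3p\},
$$
where $q$ ranges over the monomials of degree at most $R$. Define
$$
\mathcal N_\omega=\Bigl\{\Theta:\ \Bigl|\int\psi\,(f_\Theta-f_\omega)\Bigr|\le p^{-1/2}\log p\ \text{ for all }\psi\in\Psi\Bigr\}.
$$

**Lemma A.3.** *If $\mathcal B$ is negligible, then $\Pi(\mathcal N_\omega\setminus\mathcal B\mid\boldsymbol X)\to1$ in probability under the joint law of $(\omega,\boldsymbol X)$.*

*Proof.* Put $\Lambda_\Theta=\prod_jf_\Theta(\boldsymbol x_j)/f_\omega(\boldsymbol x_j)$ and $\mathcal V_p=p^{-(J-1)/2-N/6}$.

*The denominator.* For each $t$, the points $y_{1t},\ldots,y_{nt}$ cut $[0,1]$ into intervals $I$. Let $\sigma_i^{tI}=1$ if $I$ lies to the left of $y_{it}$, and $\sigma_i^{tI}=-1$ otherwise. Then
$$
\sum_I|I|\,\sigma_i^{tI}=u_{it}.\tag{2}
$$
Almost surely there are $T=J+N$ pairs $(t,I)$. Identify them with the first $T$ model components, and let $\mathcal C$ be the event that all of the following hold.

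- We have $d=0$, $\tau\in[\tau_0,\tau_0+p^{-1/2}]$, and $s_{ik}=\tau$ for all $i$ and all $k\le T$.
- The atoms $g_1,\ldots,g_{2K}$ lie within $p^{-1/2}$ of the respective anchors. Entry $i$ of component $(t,I)$ uses the atom belonging to $a_{it}+\delta\sigma_i^{tI}$.
- The first $T$ weights total at least $1-1/p$. After normalization they equal $\pi'_t\rho_{tI}$, where $\sum_I\rho_{tI}=1$, $|\pi_t'-\pi_t|\le p^{-1/2}$ and $\bigl|\rho_{tI}-|I|\bigr|\le p^{-1/6}$.

When $d=0$, the density of $(w_1,\ldots,w_T)$ is at least $\alpha_1^T(1-\sum_{k\le T}w_k)^{\alpha_1-1}$. Up to constants, the three requirements therefore contribute factors of at least $p^{-1/2}$, $p^{-K}$ and $p^{-\alpha_1}\mathcal V_p$. Thus $\Pi(\mathcal C)\ge c\,p^{-A+1/2}\mathcal V_p$.

On $\mathcal C$, let $f'$ be the normalized mixture of the first $T$ components. Let $\phi$ be the $N(0,\tau_0^2I_n)$ density. By (2) and Taylor expansion, both $f'$ and $f_\omega$ equal
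$$
\sum_t\pi_t\bigl[\phi(x-\boldsymbol a_t)-\delta\,\boldsymbol u_t\cdot\nabla\phi(x-\boldsymbol a_t)\bigr]+O\bigl(p^{-1/2}e^{-0.45|x|^2/\tau_0^2}\bigr).
$$
Also $f'\ge ce^{-0.55|x|^2/\tau_0^2}$, so $\chi^2(f_\omega\|f')=O(1/p)$. Since $f_\Theta\ge(1-1/p)f'$, we get $\mathrm{KL}(f_\omega\|f_\Theta)=O(1/p)$.

The expected absolute value of a log-likelihood ratio is at most the Kullback–Leibler divergence plus 2. Jensen's and Markov's inequalities now give
$$
\int\Lambda_\Theta\,d\Pi\ge e^{-O_P(1)}p^{-A+1/2}\mathcal V_p.\tag{3}
$$

*The complement of $\mathcal N_\omega$.* Reject $f_\omega$ if the empirical mean of some $\psi\in\Psi$ differs from $\int\psi f_\omega$ by more than $\frac12p^{-1/2}\log p$. By Hoeffding's inequality, this test against $\mathcal N_\omega^c$ has both errors $O(e^{-(\log p)^2/8})$. Together with (3), this gives $\Pi(\mathcal N_\omega^c\mid\boldsymbol X)\to0$.

*The event $\mathcal B$.* Suppose $\Theta\in\mathcal N_\omega\cap\mathcal N_{\omega'}$. The moments of $f_\omega$ and $f_{\omega'}$ up to order $R$ then agree within $\tilde O(p^{-1/2})$, and so do those of $P_\omega$ and $P_{\omega'}$.

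Polynomials with suitable values and gradients at the $\boldsymbol a_t$ have $P_\omega$-integrals $\pi_t+O(\delta^2)$ and $\pi_t\delta u_{it}+O(\delta^2)$. Hence the weights in $\omega$ and $\omega'$ differ by $\tilde O(p^{-1/2})$, and their free entries differ by $\tilde O(p^{-1/6})$. For each $\Theta$, the set $\{\omega:\Theta\in\mathcal N_\omega\}$ thus has probability $\tilde O(\mathcal V_p)$. By Fubini's theorem,
$$
E\int_{\mathcal B\cap\mathcal N_\omega}\Lambda_\Theta\,d\Pi=E\,\Pi(\mathcal B\cap\mathcal N_\omega)=\tilde O(p^{-A}\mathcal V_p).
$$
Comparison with (3) completes the proof. ∎

### A.4. Local moments

Put $\eta=p^{-1/2+\varepsilon}$.

**Lemma A.4.** *Outside a negligible event, $\Theta\in\mathcal N_\omega$ implies the following. For some $s\in\{\tau,\tau_1\}$, the difference $\Delta=\tau_0^2-s^2$ is $o(1)$. The components having some $s_{ik}\ne s$ have total weight $\tilde O(\eta)$. For all $i$ and $t$,*
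$$
\begin{aligned}
P(B_t)&=\pi_t+\tilde O(\eta),\\
\int_{B_t}(v_i-v^0_{it})\,dP&=\tilde O(\eta),\\
\int_{B_t}(v_i-v^0_{it})^2\,dP&=\pi_t\Delta+\tilde O(\eta).
\end{aligned}\tag{4}
$$

*Proof. Step 1: truncation.* Let $M=\lceil\log^2p\rceil$. The components using a label above $M$ have expected total weight at most $n\{\alpha_2/(1+\alpha_2)\}^M$. Outside a negligible event, this weight is at most $1/p$, and $|g_l|\le\log p$ for all $l\le M$.

Call a component *regular* if all its labels are at most $M$ and all its $s_{ik}$ are at most $\log p$. This definition does not involve the locations $g_l$.

A component with some $s_{ik}>\log p$ gives probability at least $1/4$ to $\{|x|_\infty>\log p\}$. On $\mathcal N_\omega$, the irregular components therefore have total weight $\tilde O(p^{-1/2})$. Truncation at $\log^3p$ changes the moments of $f_\omega$ and of regular components by $O(1/p)$. Hence the moments of the regular part of $f_\Theta$, up to order $R$, are within $\tilde O(p^{-1/2})$ of those of $f_\omega$.

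*Step 2: boundedly many labels matter.* Fix $i$, and fix an integer $r$ with $\varepsilon r/2>A+(n+1)J$. Let $W_l$ be the weight of the regular components with $\lambda_{ik}=l$. Call $l$ *heavy* if $W_l\ge\eta$. The first $r$ moments of coordinate $i$ under the regular part form the vector
$$
Y=\sum_{l\le M}W_l\bigl(q_{l1}(g_l),\ldots,q_{lr}(g_l)\bigr),
$$
where $q_{lj}$ is monic of degree $j$ with coefficients $\tilde O(1)$.

Under the prior, condition on everything except the $g_l$. The summands of $Y$ are then independent. The non-constant coefficients of $\sum_jz_jq_{lj}$ are a unitriangular transform of $z\in\mathbb R^r$, and the inverse transform has entries $\tilde O(1)$. If more than $r^2$ labels are heavy, (1) gives
$$
|Ee^{\mathrm iz\cdot Y}|\le\min\bigl\{1,\ \tilde O\bigl((\eta|z|)^{-r-1/r}\bigr)\bigr\}.
$$
So $Y$ has a density bounded by $\tilde O(\eta^{-r})$. It lies in a given ball of radius $p^{-1/2+\varepsilon/2}$ with probability $\tilde O(p^{-\varepsilon r/2})$.

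As $\omega$ varies, the values of $Y$ permitted by Step 1 are covered by $O(p^{(n+1)J})$ such balls. By the choice of $r$, after excluding a negligible event, every coordinate has at most $r^2$ heavy labels. The other labels carry weight at most $M\eta=\tilde O(\eta)$.

*Step 3: one variance dominates.* In coordinate $i$, subtract the true moment generating function from that of the heavy regular part. The difference is
$$
e^{\tau^2y^2/2}E_1(y)+e^{\tau_1^2y^2/2}E_2(y)-e^{\tau_0^2y^2/2}\sum_t\pi_te^{v^0_{it}y}.\tag{5}
$$
Here $E_1$ and $E_2$ are exponential sums with at most $r^2$ terms. A summand of (5) is absent if its standard deviation exceeds $\log p$. The derivatives of (5) at $0$, up to order $R$, are $\tilde O(\eta)$.

Take $m$ from Lemma A.2 with $h=r^2+J$, and set $\nu=10m$. Suppose that both $\tau^2$ and $\tau_1^2$ differ from $\tau_0^2$ by at least $p^{-1/\nu}$. Lemma A.2, applied to the last summand, would give $1=\tilde O(\eta p^{1/5})$, which is impossible. Thus $|\Delta|<p^{-1/\nu}$ for some $s\in\{\tau,\tau_1\}$.

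Write $e^{\tau_0^2y^2/2}=e^{s^2y^2/2}\,Ee^{\sqrt\Delta Zy}$, where $Z$ is standard normal and $\sqrt\Delta$ may be imaginary. Replace the law of $Z$ by its $\nu$-point Gauss quadrature, which preserves moments of order below $2\nu$. The derivatives of (5) change by $O(|\Delta|^\nu)=O(1/p)$.

Only the two separated variances $\tau^2$ and $\tau_1^2$ now remain. Apply Lemma A.2 with $h=r^2+J\nu$. It shows that the variance other than $s^2$ carries weight $\tilde O(\eta)$ in coordinate $i$. Summing over $i$ proves the assertion about the $s_{ik}$.

*Step 4: localization.* Let $P'$ be the part of $P$ formed by the regular components with all $s_{ik}=s$. Then $P-P'$ has mass $\tilde O(\eta)$. For a fixed polynomial $Q$ of degree at most $R$, apply the matching of moments to $e^{-s^2\nabla^2/2}Q$. This gives
$$
\int Q\,dP'=\int e^{\Delta\nabla^2/2}Q\,dP_\omega+\tilde O(\eta).\tag{6}
$$
If $Q$ vanishes to order $2\nu$ at $\boldsymbol a_t$, then
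$$
(e^{\Delta\nabla^2/2}Q)(\boldsymbol v_t^0)=O\bigl((\delta^2+|\Delta|)^\nu\bigr)=O(1/p).
$$
In particular, $\int Q_0\,dP'=\tilde O(\eta)$ for the nonnegative polynomial $Q_0(v)=\prod_t|v-\boldsymbol a_t|^{2\nu}$.

Let $\chi(v)=\mathbf 1_{B_t}(v)(v_i-a_{it})^j$, with $j\in\{0,1,2\}$. Choose a polynomial $Q$ with the same derivatives as $\chi$, of all orders below $2\nu$, at $\boldsymbol a_1,\ldots,\boldsymbol a_J$. On $[-\log p,\log p]^n$ we have $|\chi-Q|\le\tilde O(1)\,Q_0$. By (6), and up to $\tilde O(\eta)$, the integral $\int\chi\,dP$ equals
$$
\pi_t,\qquad\pi_t\delta u_{it},\qquad\pi_t(\delta^2u_{it}^2+\Delta)
$$
for $j=0,1,2$ respectively. Recentering at $v^0_{it}$ gives (4). ∎

### A.5. The atoms of $G$

**Lemma A.5.** *Let $K$ be sufficiently large in terms of $\alpha_1$. Outside a negligible event, $\Theta\in\mathcal N_\omega$ implies the following.*

*(i) Every anchor is within $p^{-1/2+4\varepsilon}$ of some $g_l$ with $l\le M$.*

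*(ii) For all $i,t$, we have $\int_{B_t}(v_i-v_{it}^0)^2\,dP\le p^{-1/2+4\varepsilon}$.*

*(iii) Fewer than $b$ sites have three or more of $g_1,\ldots,g_M$ within distance $p^{-1/8}$.*

*Proof. Step 1: the discount is small.* Let $B=\bigcup_tB_t$. By (4), there is a constant $c>0$ with
$$
P(B_t)\ge c\ \text{ for all }t,\qquad P(B^c)\le p^{-1/3}.\tag{7}
$$
Under the prior, draw $J+\lceil p^{1/4}\rceil$ vectors independently from $P$. Let $H$ be the event that the first $J$ fall in $B_1,\ldots,B_J$ respectively and the rest fall in $B$. Given any $P$ satisfying (7), the probability of $H$ is bounded below.

On the other hand, $G^{\otimes n}(B)\le1/2$, because $G^{\otimes n}$ is shift invariant and $B\cap SB=\emptyset$. Once $J$ clusters are occupied, draw $j+1$ opens a new cluster with probability at least $Jd/(\alpha_1+j)$. Its vector then falls outside $B$ with probability at least $1/2$. For $d\ge K^{-3}$, it follows that
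$$
\Pi(H\mid d,G)\le\prod_{j=J}^{J+\lceil p^{1/4}\rceil-1}\Bigl(1-\frac{Jd}{2(\alpha_1+j)}\Bigr)=O(p^{-K^2/8}).
$$
So the event that (7) holds with $d\ge K^{-3}$ is negligible.

Now let $d<K^{-3}$ and $k_0=\lceil p^{\varepsilon/4}\rceil$. Then
$$
E\Bigl(\sum_{k>k_0}w_k\,\Big|\,d\Bigr)=\prod_{k\le k_0}\frac{\alpha_1+kd}{\alpha_1+1+(k-1)d}=O\bigl(k_0^{1-K^3}\bigr),
$$
because the product increases with $d$. Excluding another negligible event, we have $\sum_{k>k_0}w_k\le1/p$.

*Step 2: many cancellations are unlikely.* Fix an anchor $\sigma$. By (P2), we can fix $D=K^3$ indices $t$ with $v_{1t}^0=\sigma$. We claim that, outside a negligible event, one of them satisfies
$$
\int_{B_t}|v_1-\sigma|\,dP\le p^{-1/2+3\varepsilon}.\tag{8}
$$
Otherwise, Step 1 shows that each of the $D$ cubes contains a component $k$ with $w_k|v_{1k}-\sigma|\ge p^{-1/2+5\varepsilon/2}$. By (4), this component satisfies
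$$
w_k\ge\frac1p,\qquad v_{1k}\ne\sigma,\qquad\Bigl|\int_{B_t}(v_1-\sigma)\,dP\Bigr|\le p^{-\varepsilon/2}w_k|v_{1k}-\sigma|.\tag{9}
$$
We bound the prior expected number of $D$-tuples of components, one in each cube, that satisfy (9).

The stick-breaking weights are in size-biased order (Pitman, 1996). An expected sum over distinct $D$-tuples is therefore an expectation for the first $D$ components, weighted by $\prod_{j\le D}(1-w_1-\cdots-w_{j-1})/w_j$. Multiplying their density by this factor gives
$$
C_d\prod_{j\le D}w_j^{-1-d}\Bigl(1-\sum_{j\le D}w_j\Bigr)^{\alpha_1+Dd-1},
$$
where $C_d$ is bounded for $d\le1/2$. The latent vectors and the normalized remaining weights are independent of these $D$ weights. In the variables $z_j=w_j/(1-\sum_{l\le D}w_l)$, the density becomes
$$
C_d\prod_jz_j^{-1-d}\Bigl(1+\sum_jz_j\Bigr)^{-\alpha_1}\le C_d\prod_jz_j^{-1-d}.
$$

Fix the latent vectors and the normalized remaining weights. Since the cubes are disjoint, (9) requires
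$$
z_j\ge1/p,\qquad|z_j-\zeta_j|\le p^{-\varepsilon/2}z_j,
$$
where $\zeta_j$ does not depend on $z_1,\ldots,z_D$. The integral of $z_j^{-1-d}$ over this set is at most $3p^{d-\varepsilon/2}$. The expected number of tuples is thus $O(p^{D(d-\varepsilon/2)})=O(p^{1-K^2/200})$, which proves the claim.

*Step 3: consequences.* Assertion (i) follows from (8), since $P(B_t)\ge c$ and labels above $M$ carry weight at most $1/p$. Next, (8) and the last line of (4) give $\Delta\le Cp^{-1/2+3\varepsilon}$. Substituting this into (4), for arbitrary $i$ and $t$, proves (ii).

If (i) holds and (iii) fails, then $2K$ distinct atoms lie near the anchors and $b$ further atoms lie near the sites. A union bound over their labels shows that this has prior probability
$$
O\bigl(M^{2K+b}\,p^{-2K(1/2-4\varepsilon)}\,p^{-b/8}\bigr)=\tilde O\bigl(p^{-K+0.08-b/8}\bigr).
$$
This is negligible because $b/8\ge\alpha_1+9/8$. ∎

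### A.6. Completion of the proof

**Splitting.** Consider $\Theta\in\mathcal N_\omega$ outside the negligible events of Lemmas A.4 and A.5. By Lemma A.3, such parameters carry posterior probability tending to 1.

Suppose that $a_{it}$ is not one of the exceptional sites in Lemma A.5(iii). Exactly two of $g_1,\ldots,g_M$ lie within $p^{-1/8}$ of it, and they equal $a_{it}\pm\delta+o(\delta)$. Let $W_+$ and $W_-$ be the weights of the components in $B_t$ that use these atoms in coordinate $i$.

Apart from weight $1/p$, every other component in $B_t$ has $|v_{ik}-v_{it}^0|\ge p^{-1/8}/2$. By Lemma A.5(ii), these components have total weight $o(1)$. They contribute $O(p^{-3/8+4\varepsilon})=o(\delta)$ to the first moment in (4). Hence
$$
W_++W_-=\pi_t+o(1),\qquad W_+(1-u_{it})-W_-(1+u_{it})=o(1),
$$
and so $W_+/P(B_t)=y_{it}+o(1)$.

Let $\ell_t$ be the length of the longest interval into which $y_{1t},\ldots,y_{nt}$ cut $[0,1]$. If the entries of $\boldsymbol a_t$ are distinct, fewer than $b$ coordinates are exceptional. The subset sums of the normalized weights in $B_t$ then leave no gap longer than $b\ell_t+o(1)$. Lemma A.1 gives
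$$
\sum_{k:\boldsymbol v_k\in B_t}\Bigl(\frac{w_k}{P(B_t)}\Bigr)^L\le Z_t+o(1),\tag{10}
$$
where
$$
Z_t=\frac1{2^L-1}+b\ell_t+\mathbf 1\{\boldsymbol a_t\text{ has a repeated entry}\}.
$$

**Co-clustering.** Let $\phi_k$ be the density of component $k$. Then
$$
\Pi(c_1=\cdots=c_L\mid\Theta,\boldsymbol X)=\sum_k\prod_{j\le L}\frac{w_k\phi_k(\boldsymbol x_j)}{f_\Theta(\boldsymbol x_j)}.\tag{11}
$$
The $\phi_k$ are uniformly bounded. By Lemmas A.4 and A.5(ii), all but $o(1)$ of the weight belongs to components with center within $o(1)$ of some $\boldsymbol a_t$ and standard deviations $\tau_0+o(1)$.

Put $\bar f=\sum_t\pi_t\phi(\cdot-\boldsymbol a_t)$. Uniformly for $\boldsymbol x_1,\ldots,\boldsymbol x_L$ in a compact set, (10) bounds (11) by
$$
\sum_tZ_t\prod_{j\le L}\frac{\pi_t\phi(\boldsymbol x_j-\boldsymbol a_t)}{\bar f(\boldsymbol x_j)}+o(1).
$$
The columns are tight, and $\|f_\omega-\bar f\|_1\to0$. The expectation of the displayed sum given $\omega$ therefore tends to $\sum_tZ_t\pi_t^L$. Conditioning on $c_1^0=\cdots=c_L^0$ multiplies a nonnegative expectation by at most $1/\sum_t\pi_t^L$.

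The $Z_t$ are identically distributed and independent of $\pi$. The pattern is independent of $\boldsymbol c^0$ and takes finitely many values. Averaging over it, we obtain for the true models $(G_{0,p},\pi)$
$$
\limsup_{p\to\infty}\ \frac1{|U|}\int_U\Gamma_L(n,p)\,d\pi\le\frac1{2^L-1}+b\,E\ell_1+\frac{Cn^2}K,\tag{12}
$$
where $C$ is an absolute constant.

The longest spacing of $k$ uniform points has mean $(k+1)^{-1}\sum_{j\le k+1}1/j$. For binomial $k$ with parameters $n$ and $1/2$, we have $E(k+1)^{-1}\le2/(n+1)$. Hence
$$
E\ell_1\le\frac{2(1+\log n)}n<\frac{3\log n}n .
$$
For all large $K$, the right side of (12) is thus strictly below the bound in Theorem 3.1.

**Category.** For fixed $n,p,L$, the function $\Gamma_L(n,p)$ is continuous on $\mathcal T$. Indeed, Gaussian convolution turns a bounded measurable function of $\boldsymbol X$ into a bounded continuous function of finitely many centers. The law of the true partition is continuous in $\pi$, and so is $\sum_t\pi_t^L>0$. Therefore
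$$
\mathcal O_{n,L,p_0}=\bigcup_{p\ge p_0}\Bigl\{(G_0,\pi):\Gamma_L(n,p)<\frac1{2^L-1}+\frac{3b\log n}n\Bigr\}
$$
is open for every $p_0\ge L$.

To see that it is dense, take a nonempty open set $\mathcal U_1\times\mathcal U_2\subset\mathcal T$. For every large $K$, the set $\mathcal U_1$ contains the uniform law on some $K$ sites in $(0,1)$, and $\mathcal U_2$ contains a ball $U$ as in Section A.2. For large $p$ we also have $G_{0,p}\in\mathcal U_1$. By (12), some $\pi\in U$ has $(G_{0,p},\pi)\in\mathcal O_{n,L,p_0}$.

Finally, for each $k$, the conditions "$G_0$ has no atom of mass at least $1/k$" and "$\pi_k>0$" define dense open sets. Let $\mathcal G$ be the intersection of these sets and all the $\mathcal O_{n,L,p_0}$. ∎

## Appendix B. Proof of Theorem 3.3

We may assume $p\ge2$, and we identify allocations with partitions. Let $f_0$ be the true density of $\boldsymbol X$ given $\boldsymbol c^0$. Let $M_{\boldsymbol c}$ be the marginal law of $\boldsymbol X$ under the model given $\boldsymbol c$, with density $m_{\boldsymbol c}$. All bounds below are uniform in $\boldsymbol c^0$.

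**The true partition has enough evidence.** Choose $K$ with $K\log n=o(n)$ and $p=o(K^2)$, and put $\zeta=1/(np)$. Divide an interval supporting $G_0$ into $K$ equal cells, with masses $\gamma_l^0$. Consider the event that

- $g_l$ lies in cell $l$ and $\gamma_l-(1-\zeta)\gamma_l^0\in[0,\zeta/(2K)]$ for all $l\le K$;
- $\xi\ge1-\zeta$ and $\tau\in[\tau_0,\tau_0+\zeta]$.

By the stick-breaking density bound used in Lemma A.3, its prior probability is at least $e^{-O(K\log n)}=e^{-o(n)}$.

Let $\tilde f$ be obtained from $f_0$ by moving each true entry to the atom $g_l$ of its cell and replacing $\tau_0$ by $\tau$. On the event above, the model density given $(\boldsymbol c^0,G,\tau,\tau_1,\xi)$ is at least $(1-\zeta)^{2np}\tilde f\ge\tilde f/16$. Convexity gives $\mathrm{KL}(f_0\|\tilde f)=O(np/K^2+1)=o(n)$. As in (3),
$$
m_{\boldsymbol c^0}(\boldsymbol X)\ge e^{-o_P(n)}f_0(\boldsymbol X).\tag{13}
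$$

**Two pairwise tests.** Let $x,x'$ be independent draws from $G_0*N(0,\tau_0^2)$. The law of $x-x'$ is not a scale mixture of centered normals. Its moment generating function is at most $e^{\tau_0^2y^2+C|y|}$, which would confine the mixing variances to $[0,2\tau_0^2]$. Its variance, however, exceeds $2\tau_0^2$.

Scale mixtures form a convex, weakly closed set. By the Hahn–Banach theorem, there is a bounded continuous $\psi$ with $E\psi(x-x')=2$ and $E\psi(sZ)\le0$ for all $s\ge0$. Put $h_{ij}=\arctan x_{2i,j}-\arctan x_{2i-1,j}$, and define
$$
S_{jj'}=\frac1n\sum_{i\le n}\psi(x_{ij}-x_{ij'}),\qquad T_{jj'}=\frac1{\lfloor n/2\rfloor}\sum_{i\le n/2}h_{ij}h_{ij'}.
$$
For a pair in one true cluster, $T_{jj'}$ has mean $2\kappa$, where $\kappa=\mathrm{Var}\,E(\arctan x\mid v^0)>0$.

Let $F$ be the event that $S_{jj'}\ge1$ for all truly separated pairs and $T_{jj'}\ge\kappa$ for all truly co-clustered pairs. By Hoeffding's inequality, $F$ has true probability at least $1-p^2e^{-cn}$.

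**Wrong partitions make $F$ unlikely.** Given $\boldsymbol c\ne\boldsymbol c^0$, choose a maximal family of disjoint pairs that are together in $\boldsymbol c$ and apart in $\boldsymbol c^0$. Let $\ell$ be its size. Making these $2\ell$ columns singletons produces a refinement $\boldsymbol c'$ of $\boldsymbol c^0$. Let $k=|\boldsymbol c'|-|\boldsymbol c^0|$ be the number of extra blocks, so that $k+\ell\ge1$.

Under $M_{\boldsymbol c}$, given the variances, the differences within the $\ell$ pairs are independent centered normals. The conditions on $S$ give $M_{\boldsymbol c}(F)\le e^{-cn\ell}$.

At least $|\boldsymbol c^0|+k-3\ell$ blocks of $\boldsymbol c$ contain none of the chosen columns, and each lies inside a true cluster. Among them we can form at least $(k-3\ell)/2$ disjoint pairs of blocks, each pair lying inside one true cluster. Take one column from each of these blocks. Given $(G,\tau,\tau_1,\xi)$, all their entries are i.i.d. under $M_{\boldsymbol c}$. The conditions on $T$ therefore give $M_{\boldsymbol c}(F)\le e^{-cn(k-3\ell)/2}$. Combining the two bounds,
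$$
M_{\boldsymbol c}(F)\le e^{-cn(k+\ell)/6}.\tag{14}
$$

**Summing the prior.** Given $d$, a partition with $q$ blocks of sizes $n_1,\ldots,n_q$ has probability
$$
\Pi_d(\boldsymbol c)=\frac{\prod_{i<q}(\alpha_1+id)\,\prod_{i\le q}(1-d)_{n_i-1}}{(\alpha_1+1)_{p-1}},
$$
where $(x)_m$ is the rising factorial. Making a column a singleton decreases this by a factor at most $\max(1,p/\alpha_1)$. For given $\ell$, each $\boldsymbol c'$ arises from at most $p^{O(\ell)}$ partitions.

For $m\ge2$ we have $(1-d)(m-2)!\le(1-d)_{m-1}\le(m-1)!$. Hence the partitions obtained by splitting one block in two have total probability at most $(\alpha_1+p)p^2/(1-d)$ times the original probability.

For $d>1-1/(4p)$, the formula gives $\Pi_d\le2\Pi_{d-1/(4p)}$. Such values of $d$ can thus be discarded at the cost of a factor 3. It follows that the partitions with given $(k,\ell)$ have total prior probability at most $p^{C(k+\ell)}\Pi(\boldsymbol c^0)$. With (14), this yields
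$$
E_0\Bigl[\mathbf 1_F\sum_{\boldsymbol c\ne\boldsymbol c^0}\frac{\Pi(\boldsymbol c)\,m_{\boldsymbol c}(\boldsymbol X)}{\Pi(\boldsymbol c^0)\,f_0(\boldsymbol X)}\ \Big|\ \boldsymbol c^0\Bigr]\le\sum_{k+\ell\ge1}\bigl(p^Ce^{-cn/6}\bigr)^{k+\ell}\le e^{-c'n}
$$
for large $n$. By (13) and Markov's inequality, the posterior odds against $\boldsymbol c^0$ tend to zero in probability. ∎

## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* 110.

Chandra, N. K., Canale, A. and Dunson, D. B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *Journal of Machine Learning Research* 24(144).

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics* 36.

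Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28.

Guha, S. and Baladandayuthapani, V. (2016). A nonparametric Bayesian technique for high-dimensional regression. arXiv:1604.03615.

Jha, C. (2018). A nonparametric Bayesian method for clustering of high-dimensional mixed dataset. arXiv:1808.04045.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research* 15.

Petrone, S. and Raftery, A. E. (1997). A note on the Dirichlet process prior in Bayesian nonparametric inference with partial exchangeability. *Statistics & Probability Letters* 36.

Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Advances in Applied Probability* 28.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society, Series B* 73.

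Stein, E. M. and Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. *Mathematical Research Letters* 8.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.
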